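\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sd}{\mathbf{SD}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\CW}{C_{WSK}^{\mc A}}
\newcommand{\Rcut}{R_{\mathrm{cut}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{protocol}{Protocol}

\begin{document}
\title{Wiretap Secret Key Capacity of Tree-PIN with Alignment-Free Correlated Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key agreement (SKA) in a Tree-PIN, a pairwise independent network on a tree. When the edges leak to the adversary independently, or when the source and the wiretapper are linear, the wiretap secret key (WSK) capacity is known to equal that of the weakest edge. We consider noisy leakage that is correlated across edges. Each edge $e$ carries a noisy pair of variables with its own independent leakage and two-party WSK capacity $c_e$. It also carries a variable $Y_e$ known to both ends, and the adversary observes all the $Y_e$ through one joint channel with output $J$. For leakage satisfying a single-letter condition that we call alignment-free, we prove that the WSK capacity is the minimum of $(H(Y_S|J)+\sum_{e\in S}c_e)/|S|$ over nonempty edge sets $S$ of the subtree that connects the key-seeking terminals. The capacity theorem for independent leakage is the case of constant $Y_e$. We verify the condition for nondegenerate, weakly correlated additive noise on uniform variables, for uniformly random parities of uniform bits, and for samples hidden among independent decoys. The capacity can fall below that of the weakest edge by a factor approaching the number of edges, which is the worst possible. For a three-terminal binary family, the condition is also necessary for the formula to hold. Finally, we extend the theorem so that it contains the known capacity for linear wiretappers.
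\end{abstract}

\section{Introduction}

Multiterminal secret key agreement (SKA) asks how a group of users can turn correlated observations into a common key by talking in public. In the source model \cite{CN04}, each terminal $j$ of $\mc M=\{1,\dots,m\}$ holds samples of a variable $X_j$, and the terminals of a subset $\mc A$ want a key. The others may help. The adversary, Eve, hears the whole discussion and holds samples of a variable $Z$. The best key rate per sample is the \emph{wiretap secret key (WSK) capacity}. No general single-letter formula for it is known, even for two terminals.

In a pairwise independent network (PIN) \cite{YR07,NYBNR10}, the observations come from independent sources placed on the edges of a graph. When the graph is a tree, the model is called a Tree-PIN. The edges are independent as the terminals see them, but they need not remain so once Eve's observation is given. A single receiver that overhears several links may suffer correlated noise, or may hear mixtures of the links. This paper finds the WSK capacity for a class of such wiretappers.

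\subsection{Related Works}

\paragraph*{\textbf{Capacity results}}
The two-party WSK capacity is $I(X_1;X_2|Z)$ when $X_1-X_2-Z$ is a Markov chain \cite{AC93,Mau93}. Poostindouz and Safavi-Naini \cite[Theorem 3]{PS} considered a Tree-PIN in which the ends of edge $e_{ij}$ observe $V_{ij}$ and $V_{ji}$, Eve observes $Z_{ij}$, and these triples are mutually independent. Assuming $V_{ij}-V_{ji}-Z_{ij}$ or $V_{ji}-V_{ij}-Z_{ij}$ on every edge, they proved
\begin{equation}\label{eq:PS}
\CW=\min_{e_{ij}\in\mc E_{\mc A}} I(V_{ij};V_{ji}|Z_{ij}),
\end{equation}
where $\mc E_{\mc A}$ is the edge set of the smallest subtree containing $\mc A$. Neumann et al.\ \cite[Proposition 2]{NKBT26} observed, for quantum networks, that the key rate of a tree of independent links is the smallest two-party rate, with no Markov assumption. Vippathalla, Chan, Kashyap and Zhou \cite{VCKZ21,VCKZ} treated one kind of dependent leakage. In their model each edge carries a uniform vector over a finite field, known to both ends, and Eve sees a fixed linear function of all the vectors. They showed, for $\mc A=\mc M$, that the capacity is the smallest conditional entropy of an edge vector given Eve's observation. Their protocol \emph{aligns} the discussion with what Eve already knows. In all of these results, the capacity is that of the weakest edge.

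\paragraph*{\textbf{Proof techniques}}
Our achievability proof combines the one-time-pad propagation of \cite{YR07,PS} with distributed random binning \cite{YAG14}. Joint secrecy constraints of this kind also arise for wiretap channels with two receivers \cite{CEG12}. Our converse compares Eve with auxiliary receivers, an idea used for SKA in \cite{GA10}, by means of the less noisy comparison and the telescoping identity of Csisz\'ar, K\"orner and Marton \cite{KM77,CK11}. It is related in spirit to the lower bounds on the discussion rate of non-wiretapped PIN in \cite{CMKZ17}.

\subsection{Our Contributions}

\paragraph*{\textbf{Main results}}
We keep the independent triples of \cite{PS}, and add on each edge a variable known to both ends. These shared variables leak to Eve through one joint channel. Theorem~\ref{thm:main} gives the WSK capacity for every tree and every $\mc A$, provided that this channel is alignment-free (Definition~\ref{def:af}). It contains \eqref{eq:PS}. The capacity is now a minimum over \emph{sets} of edges, and the new step is a converse that adds up the key requirements of several edges. The converse covers all interactive and randomized protocols. The joint leakage in our model concerns only the shared variables, and the noisy pairs still leak independently.

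We verify the condition for three families of wiretappers. For one of them, the ratio of the weakest-edge value to the capacity approaches $|\mc E_{\mc A}|$, and no joint channel gives a larger ratio. To our knowledge, these are the first wiretapped Tree-PINs whose capacity is known and is strictly below that of the weakest edge.

\paragraph*{\textbf{Related models}}
Theorem~\ref{thm:lin} adds an independent linear component with a fixed linear wiretapper. The resulting formula contains both \eqref{eq:PS} and the capacity formula of \cite{VCKZ21}.

\paragraph*{\textbf{Need for the condition}}
For two edges that carry one bit each, with Eve seeing a random set of parities of the two bits, we show that our formula holds if and only if the leakage is alignment-free (Theorem~\ref{thm:sharp}).

\subsection{Organization}
Section~\ref{sec:model} fixes definitions, and Section~\ref{sec:main} presents the capacity theorem. Section~\ref{sec:fam} gives the three families, Section~\ref{sec:ext} the extended model, and Section~\ref{sec:need} the necessity result. Section~\ref{sec:concl} lists open problems. The longer proofs are in the appendices.

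\section{Multiterminal Source Model for SKA}\label{sec:model}

All alphabets are finite, logarithms are to base two, and $\sd$ is statistical distance. Terminal $j$ observes $X_j^n$ and Eve observes $Z^n$, where the $n$ samples of $(X_{\mc M},Z)$ are independent and identically distributed (IID). The terminals may use private randomness and any finite number of rounds of authenticated public discussion. We write $\vF$ for the transcript and $K_j$ for the output of terminal $j\in\mc A$. Throughout, $|\mc A|\ge2$.

\begin{definition}
A variable $K$ with values in $\mc K$ is an $(\epsilon,\sigma)$-secret key ($(\epsilon,\sigma)$-SK) for $\mc A$, of length $\ell=\log|\mc K|$, if
\[
\Pr\{K_j\ne K\}\le\epsilon\quad(j\in\mc A),\qquad
\sd\big((K,\vF,Z^n),(\bar K,\vF,Z^n)\big)\le\sigma,
\]
where $\bar K$ is uniform on $\mc K$ and independent of $(\vF,Z^n)$. The WSK capacity $\CW$ is the supremum of $\liminf \ell/n$ over sequences of protocols with $\epsilon,\sigma\to0$.
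\end{definition}

We always take $K$ to be the output of one terminal of $\mc A$. Replacing $K$ by such an output turns $(\epsilon,\sigma)$ into $(2\epsilon,\sigma+\epsilon)$, so the capacity is unaffected. We use two known results.

\begin{lemma}[\cite{AC93,Mau93}; see {\cite[Chapter 17]{CK11}}]\label{lem:two}
The two-party WSK capacity of $(X_1,X_2,Z)$ is at least $H(X_1|Z)-H(X_1|X_2)$. It equals $I(X_1;X_2|Z)$ if $X_1-X_2-Z$ or $X_2-X_1-Z$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 1]{YAG14}}]\label{lem:bin}
Let $(Y_1,\dots,Y_k,J)$ be a source, and let $r_i\ge0$ satisfy $\sum_{i\in S}r_i<H(Y_S|J)$ for every nonempty $S\subseteq\{1,\dots,k\}$. There are functions $f_i$, depending on $n$, with values in $\{0,1\}^{\lfloor nr_i\rfloor}$, for which the following holds. The statistical distance between $(f_1(Y_1^n),\dots,f_k(Y_k^n),J^n)$ and $(\bar B,J^n)$ tends to zero, where $\bar B$ is uniform and independent of $J^n$.
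\end{lemma}

\section{WSK Capacity of Tree-PIN with Correlated Leakage}\label{sec:main}

Let $G=(\mc M,\mc E)$ be a tree, and let $G_{\mc A}$ be its smallest subtree containing $\mc A$, with edge set $\mc E_{\mc A}$. For $S\subseteq\mc E$ we write $Y_S=(Y_e)_{e\in S}$.

\begin{definition}[Tree-PIN with correlated leakage]\label{def:pin}
Each edge $e=e_{ij}$ carries a \emph{shared variable} $Y_e$ and a triple $(V_{ij},V_{ji},Z_{ij})$. Terminal $i$ observes $(Y_e,V_{ij})$ and terminal $j$ observes $(Y_e,V_{ji})$. Eve observes all the $Z_{ij}$, and a variable $J$ that is arbitrarily correlated with $Y_{\mc E}$. The $Y_e$ are mutually independent. The triples are independent of one another and of $(Y_{\mc E},J)$. We write $c_e$ for the two-party WSK capacity of the triple on $e$.
\end{definition}

\begin{definition}[Local and alignment-free leakage]\label{def:af}
The leakage $J$ is \emph{local} if for each $S\subseteq\mc E$ there is a function $J_S$ of $J$, with $J_\emptyset$ constant, such that
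\begin{equation}\label{eq:local}
J_S-Y_S-Y_{\mc E}\qquad\text{and}\qquad Y_S-J_S-J .
\end{equation}
It is \emph{alignment-free} if it is local and every nonempty $S\subseteq\mc E$ contains an edge $e$ such that
\begin{equation}\label{eq:af}
I(U;J_S)\le I(U;J_{S\setminus e},Y_e)\qquad\text{for all $U$ with } U-Y_{\mc E}-J .
\end{equation}
\end{definition}

Locality says that Eve can extract what she knows about $Y_S$ in a form that does not depend on the other edges. Condition \eqref{eq:af} says that $J_S$ tells her no more about any message $U$ than she would learn from $Y_e$ itself and her view of the remaining edges of $S$. For $|S|=1$ it holds by data processing. It fails, for instance, for two uniform bits with $J=Y_1\oplus Y_2$, as the aligned message $U=J$ shows.

Define
\begin{equation}\label{eq:rates}
R^*=\min_{\emptyset\ne S\subseteq\mc E_{\mc A}}\frac{H(Y_S|J)+\sum_{e\in S}c_e}{|S|},
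\qquad
\Rcut=\min_{e\in\mc E_{\mc A}}\big\{H(Y_e|J)+c_e\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Every Tree-PIN with correlated leakage satisfies $R^*\le\CW\le\Rcut$. If $J$ is alignment-free, then for every $\mc A$,
\[
\CW=R^* .
\]
\end{theorem}

\begin{IEEEproof}
The upper bounds follow from the next lemma on letting $n\to\infty$ and $\epsilon,\sigma\to0$.

\begin{lemma}[The converse]\label{lem:conv}
Every $(\epsilon,\sigma)$-SK of length $\ell$ obtained from $n$ samples satisfies $(1-\epsilon-\sigma)\ell\le n\Rcut+2$. If $J$ is alignment-free, it also satisfies
\[
(1-2\epsilon-2\sigma)\,\ell\le nR^*+4 .
\]
\end{lemma}

The lower bound is given by Protocol~\ref{prot} below.

\begin{lemma}[The achievability]\label{lem:ach}
For every $J$, Protocol~\ref{prot} achieves every rate $0<R<R^*$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:conv} and~\ref{app:ach}.
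\end{IEEEproof}

\begin{remark}
If all $Y_e$ are constant, then $R^*=\min_{e\in\mc E_{\mc A}}c_e$. Under the Markov assumption of \cite{PS}, Lemma~\ref{lem:two} turns this into \eqref{eq:PS}. If $\mc A$ consists of the two ends of $e$, the bounds of Theorem~\ref{thm:main} meet at $H(Y_e|J)+c_e$ for every $J$. Thus $\Rcut$ is the capacity of the weakest edge.
\end{remark}

\subsection{Proof Sketch of the Converse and Achievability}

\paragraph*{\textbf{The converse}}
Suppose for simplicity that the triples are constant. Consider
\[
a_S=I(K,\vF;Y_S^n|J_S^n),
\]
the part of Eve's uncertainty about the edges of $S$ that the key and the transcript use up. It is at most $nH(Y_S|J)$. The key must cross every edge of $\mc E_{\mc A}$, so it is essentially a function of $(\vF,Y_e^n)$. Now replace the observer $J_S$ by $(J_{S\setminus e},Y_e)$. By \eqref{eq:af}, the new observer knows at least as much about $\vF$. Given $\vF$, it also knows the key, while the old one knew almost nothing about it. This yields $a_S\ge a_{S\setminus e}+\ell-o(n)$. Removing the edges one by one gives $|S|\ell\le nH(Y_S|J)+o(n)$.

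\paragraph*{\textbf{The achievability}}
Passing a key along the tree reveals the XORs of the pairwise keys. We therefore make the pairwise keys jointly secret, and each set of edges contributes one constraint on their rate.

\begin{protocol}[SKA at rate $R<R^*$]\label{prot}\
\begin{enumerate}
\item The ends of each $e\in\mc E_{\mc A}$ run a two-party protocol on their triple. They append a hash of $Y_e^n$ to obtain a pairwise key $B_e$ of $\lfloor nR\rfloor$ bits.
\item Root $G_{\mc A}$ at a leaf, and let $e_0$ be the edge at the root. For each other edge $e$, with parent edge $e'$, the terminal common to $e$ and $e'$ broadcasts $B_e\oplus B_{e'}$.
\item Each terminal of $\mc A$ computes $K=B_{e_0}$ from one of its pairwise keys and the broadcasts.
\end{enumerate}
\end{protocol}

\begin{example}\label{ex:half}
On the path $1-2-3$ with $\mc A=\mc M$, let the triples be constant and let the edges carry uniform bits $Y_1,Y_2$. In each sample Eve sees one of $Y_1$, $Y_2$ and $Y_1\oplus Y_2$, chosen uniformly, and she knows which. Then $H(Y_e|J)=2/3$ and $H(Y_1,Y_2|J)=1$. This leakage is alignment-free by Proposition~\ref{prop:par} below. Each edge alone supports rate $2/3$, but the WSK capacity is $1/2$.
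\end{example}

\section{Families of Alignment-Free Wiretappers}\label{sec:fam}

The proofs of Propositions~\ref{prop:weak}--\ref{prop:list} are in Appendix~\ref{app:fam}.

\subsection{Correlated Noise}

Call $J=(J_e)_{e\in\mc E}$ \emph{separated} if, for every $e$, each of $Y_e$ and $J_e$ taken alone is independent of $(Y_{\mc E\setminus e},J_{\mc E\setminus e})$. Independent leakage requires this of the pair $(Y_e,J_e)$, which is stronger. The main example is additive noise: $Y_e$ is uniform on a finite abelian group, $J_e=Y_e+N_e$, and $N_{\mc E}$ is independent of $Y_{\mc E}$ with any joint law.

Separated leakage is local, with $J_S=(J_e)_{e\in S}$. Indeed, applying the definition to the edges outside $S$ one at a time shows that each of $Y_{\mc E\setminus S}$ and $J_{\mc E\setminus S}$ is independent of $(Y_S,J_S)$.

\begin{proposition}\label{prop:weak}
Fix laws $P_{Y_e}$ of full support, and channels $W_e$ whose matrices have positive entries and linearly independent rows. There is $\tau>0$ such that every separated $J$ with $P_{J_e|Y_e}=W_e$ for all $e$, and with
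\[
\max_{y,z}\Big|P_{J|Y_{\mc E}}(z|y)-\prod_e W_e(z_e|y_e)\Big|\le\tau,
\]
is alignment-free.
\end{proposition}

For additive noise, the hypothesis on $W_e$ says that the law of $N_e$ is nondegenerate: it has full support and no vanishing Fourier coefficient. With constant triples and weak enough correlation, the capacity is then $\min_S H(N_S)/|S|$.

\begin{example}\label{ex:bsc}
On the path of Example~\ref{ex:half}, let instead $J_e=Y_e\oplus N_e$, with $\Pr\{N_e=1\}=p\in(0,1/2)$ and $\Pr\{N_1=N_2=1\}=t$. Appendix~\ref{app:fam} shows that $J$ is alignment-free for $p^2<t\le2p^2(1-p)$. On this whole range,
\[
\CW=\tfrac12H(N_1,N_2)<H(N_1)=\Rcut .
\]
So arbitrarily weak correlation can break the weakest-edge formula.
\end{example}

\subsection{Random Parities}

Let $Y_e$ be uniform on $\FF_2^{d_e}$ and let $J=(\Gamma,\Gamma Y_{\mc E})$, where $\Gamma$ is a random binary matrix independent of $Y_{\mc E}$. In contrast to \cite{VCKZ21}, the matrix is drawn afresh for every sample and is hidden from the terminals. Let $\mc N=\ker\Gamma$, and let $\pi_S$ be the projection onto the coordinates of $S$. Given $J$, the variable $Y_S$ is uniform on the coset $Y_S+\pi_S\mc N$. Hence $J$ is local, with $J_S=(\Gamma,Y_S+\pi_S\mc N)$ for $S\neq\emptyset$, and $H(Y_S|J)=\EE\dim\pi_S\mc N$.

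\begin{proposition}\label{prop:par}
If the law of $\mc N$ is invariant under all invertible linear maps of $\bigoplus_e\FF_2^{d_e}$, then $J$ is alignment-free. This holds, in particular, if $\Gamma$ has any number of independent uniform rows.
\end{proposition}

\subsection{Lists of Candidates}

Let the $Y_e$ have arbitrary laws. A \emph{list wiretapper} sees $L$ candidates for $Y_{\mc E}$. The true vector is in a uniformly random position, and the other $L-1$ entries are independent decoys with law $P_{Y_{\mc E}}$.

\begin{proposition}\label{prop:list}
Every list wiretapper is alignment-free.
\end{proposition}

\begin{corollary}
Let $k=|\mc E_{\mc A}|$. Every Tree-PIN with correlated leakage has $\CW\ge\Rcut/k$. For every tree and every $\mc A$, the factor $k$ cannot be reduced.
\end{corollary}

\begin{IEEEproof}
Each numerator in the definition of $R^*$ is at least $\Rcut$, so $R^*\ge\Rcut/k$. For tightness, take constant triples, $Y_e$ uniform on $b$ symbols, and a list wiretapper with $L=2$. Then $H(Y_S|J)=1-b^{-|S|}$, the probability that the two candidates differ on $S$. Since $(1-b^{-s})/s$ decreases in $s$, we get $\CW=(1-b^{-k})/k$, while $\Rcut=1-1/b$. Let $b\to\infty$.
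\end{IEEEproof}

\section{Extended Model}\label{sec:ext}

A fixed linear wiretapper need not be alignment-free, but it can be included as a separate component. Extend Definition~\ref{def:pin} by giving both ends of each edge $e$ a uniform vector $D_e$ over $\FF_q$. These vectors are independent of one another and of the rest of the source. Eve also sees a fixed linear function of $D_{\mc E}$, with kernel $\mc D$. Her uncertainty about $D_e$ is $\lambda_e=\dim(\pi_e\mc D)\log q$.

\begin{theorem}\label{thm:lin}
If $J$ is alignment-free, the WSK capacity of the extended model is
\begin{equation}\label{eq:lin}
\CW=\min_{\emptyset\ne S\subseteq\mc E_{\mc A}}\frac{H(Y_S|J)+\sum_{e\in S}(c_e+\lambda_e)}{|S|}.
\end{equation}
\end{theorem}

When only the $D_e$ are present and $\mc A=\mc M$, this is the capacity formula of \cite[Theorem 1]{VCKZ21}. The proof below uses their idea of alignment, together with Maurer's device of masking a codeword with the source \cite{Mau93}.

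\begin{IEEEproof}
For the converse, weaken Eve by replacing her linear observation with the cosets $D_e+\pi_e\mc D$, which she can compute from it. Absorb $D_e$ and its coset into the triple on $e$. The new triples are independent. By the bound $\CW\le\Rcut$ for a one-edge tree, their two-party capacities are at most $c_e+\lambda_e$. Theorem~\ref{thm:main} now gives the upper bound.

For achievability, take $R>0$ below the right side of \eqref{eq:lin} and different from every $\lambda_e$. Let $\kappa=\lfloor nR/\log q\rfloor$, and draw a linear map $\Psi:\FF_q^\kappa\to\mc D^n$ uniformly. Each $\pi_e\Psi$ is a uniform linear map into $(\pi_e\mc D)^n$, whose dimension differs from $\kappa$ by an amount linear in $n$. All these maps therefore have full rank with probability tending to one. Fix such a $\Psi$. For small $\eta>0$, Lemma~\ref{lem:link} in Appendix~\ref{app:ach} gives jointly secret pairwise keys of rate $R-\lambda_e+\eta$ on the edges of $\mc E_{\mc A}$ with $\lambda_e<R$.

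The root of $G_{\mc A}$ draws $K$ uniformly from $\FF_q^\kappa$. Moving away from the root, the nearer end of each edge $e$ broadcasts $D_e^n+\pi_e\Psi K$, and the farther end recovers $\pi_e\Psi K$. If $\lambda_e>R$, this determines $K$. Otherwise it leaves at most $2^{n(R-\lambda_e)}$ candidates, and the nearer end sends the index of $K$ among them, encrypted with the pairwise key.

With ideal pairwise keys, the encrypted indices are uniform and independent of $K$ and of the rest of Eve's view. The masked broadcasts and Eve's linear observation are functions of $D_{\mc E}^n+\Psi K$, because $\Psi K\in\mc D^n$. This vector is uniform and independent of $K$ and the other source components. So the key is perfectly secret with ideal pairwise keys, and the real ones change the error and the statistical distance by $o(1)$.
\end{IEEEproof}

\section{Need for the Alignment Condition}\label{sec:need}

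Consider again the path $1-2-3$, with $\mc A=\mc M$, constant triples and uniform bits $Y_1,Y_2$. Eve sees nothing, $Y_1$, $Y_2$, $Y_1\oplus Y_2$, or both bits, with probabilities $p_0,p_1,p_2,p_+,p_*$. The case is independent of the bits, and she knows which case occurred. As in Section~\ref{sec:fam}, this leakage is local, and
\[
R^*=p_0+\min\Big\{p_2+p_+,\ p_1+p_+,\ \tfrac12(p_1+p_2+p_+)\Big\}.
\]

\begin{theorem}\label{thm:sharp}
For this family the following are equivalent: (i) $p_+\le\max\{p_1,p_2\}$; (ii) $J$ is alignment-free; (iii) $\CW=R^*$.
\end{theorem}

\begin{IEEEproof}
Assume (i), say $p_+\le p_1$. Let $I_1,I_2,I_+,I_*$ be the mutual informations of $U$ with $Y_1$, $Y_2$, $Y_1\oplus Y_2$ and $(Y_1,Y_2)$. Then
\begin{align*}
I(U;J)&=p_1I_1+p_2I_2+p_+I_++p_*I_*,\\
I(U;J_{\{1\}},Y_2)&=(p_1+p_*)I_*+(p_0+p_2+p_+)I_2 .
\end{align*}
Since $Y_1$ and $Y_1\oplus Y_2$ are independent, $I_*\ge I_1+I_+$. The second line thus exceeds the first by at least $(p_1-p_+)I_+\ge0$, which proves (ii). Theorem~\ref{thm:main} shows that (ii) implies (iii).

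Now suppose that (i) fails. Then $0<R^*=\frac12H(Y_1,Y_2|J)<\min_eH(Y_e|J)$. We beat $R^*$ with block parities, in the spirit of advantage distillation \cite{Mau93}. Group the samples into blocks of length $s$, and let $\alpha$ and $\beta$ be the parities of $Y_1^s$ and $Y_2^s$. Terminal 2 broadcasts $\alpha\oplus\beta$ for each block, so all terminals learn $\alpha$. By Lemma~\ref{lem:bin}, hashing the $\alpha$'s gives a first key at rates approaching $H(\alpha|J^s,\alpha\oplus\beta)$ per block.

Next, apply Lemma~\ref{lem:bin} to $Y_1^s,Y_2^s$ with side information $(J^s,\alpha,\beta)$, and let terminal 2 broadcast the XOR of the two hashes. Since $H(Y_e^s|J^s,\alpha,\beta)\ge sH(Y_e|J)-2$, only the sum constraint is binding for large $s$. This gives a second key at rates approaching $sR^*-\frac12H(\alpha,\beta|J^s)$ per block. The second key and its broadcast are nearly uniform and independent of the whole sequence of $(J^s,\alpha,\beta)$. That sequence determines the first key and the first broadcasts, so the two keys are jointly secret. Their total rate per block approaches
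\[
sR^*+\tfrac12\big[H(\alpha|J^s,\alpha\oplus\beta)-H(\alpha\oplus\beta|J^s)\big].
\]
Each parity is either determined by Eve's view or uniform given it. Hence $H(\alpha\oplus\beta|J^s)=1-(p_++p_*)^s$. Also, $(J^s,\alpha\oplus\beta)$ determines $\alpha$ only if $J^s$ determines $\alpha$ or $\beta$. The bracket is therefore at least
\[
(p_++p_*)^s-(p_1+p_*)^s-(p_2+p_*)^s,
\]
which is positive for large $s$. So (iii) fails.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We found the WSK capacity of Tree-PIN when the shared edge variables leak through an alignment-free joint channel and the noisy pairs leak independently. The capacity is a minimum over sets of edges, and it can be far below that of the weakest edge. The formula is single-letter whenever the two-party capacities $c_e$ are, in particular under the Markov assumption of \cite{PS}. Two problems are left open. One is the capacity for general leakage that is not alignment-free, including the range $p_+>\max\{p_1,p_2\}$ of Section~\ref{sec:need}. The other is to allow the noisy pairs themselves to leak jointly.

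\begin{thebibliography}{99}
\bibitem{CN04} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 12, 2004.
\bibitem{YR07} C. Ye and A. Reznik, ``Group secret key generation algorithms,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{NYBNR10} S. Nitinawarat, C. Ye, A. Barg, P. Narayan, and A. Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010.
\bibitem{AC93} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, 1993.
\bibitem{Mau93} U. M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
\bibitem{PS} A. Poostindouz and R. Safavi-Naini, ``Wiretap secret key capacity of Tree-PIN,'' arXiv:1903.06134.
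\bibitem{NKBT26} J. Neumann, H. Kampermann, D. Bru{\ss}, and A. Trushechkin, ``Bounds on quantum conference key agreement in pair-entangled networks,'' arXiv:2605.18399.
\bibitem{VCKZ21} P. K. Vippathalla, C. Chan, N. Kashyap, and Q. Zhou, ``Secret key agreement and secure omniscience of Tree-PIN source with linear wiretapper,'' in \emph{Proc. IEEE ISIT}, 2021; arXiv:2102.01771.
\bibitem{VCKZ} P. K. Vippathalla, C. Chan, N. Kashyap, and Q. Zhou, ``Wiretap secret key agreement via secure omniscience,'' arXiv:2112.00394.
\bibitem{YAG14} M. H. Yassaee, M. R. Aref, and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 11, 2014.
\bibitem{CEG12} Y.-K. Chia and A. El Gamal, ``Three-receiver broadcast channels with common and confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 5, 2012.
\bibitem{GA10} A. A. Gohari and V. Anantharam, ``Information-theoretic key agreement of multiple terminals, part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.
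\bibitem{KM77} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{CK11} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{CMKZ17} C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, ``Secret key agreement under discussion rate constraints,'' in \emph{Proc. IEEE ISIT}, 2017.
\end{thebibliography}

\appendices

\section{Proof of the Converse, Lemma~\ref{lem:conv}}\label{app:conv}

Let $K$ be an $(\epsilon,\sigma)$-SK of length $\ell$. Let $T$ consist of $\vF$ and all the $Z_{ij}^n$, so that Eve's view is $(T,J^n)$. Put $\delta=(\epsilon+\sigma)\ell+2$. The triples and the private randomness are independent of $(Y_{\mc E}^n,J^n)$, so
\begin{equation}\label{eq:markov}
(K,T)-Y_{\mc E}^n-J^n .
\end{equation}

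\paragraph*{\textbf{Secrecy}}
We can couple $K$ with a uniform $\bar K$, independent of $(T,J^n)$, so that they differ with probability at most $\sigma$. Fano's inequality then gives
\begin{equation}\label{eq:sec}
H(K|T,J^n)\ge\ell-\sigma\ell-1,\qquad\text{and hence}\qquad I(K;J^n|T)\le\delta .
\end{equation}

\paragraph*{\textbf{One edge}}
Fix $e=e_{ij}\in\mc E_{\mc A}$. Removing $e$ splits the tree into two sides. One contains the terminal that outputs $K$, and the other contains some terminal $j'\in\mc A$. Two parties holding only $V_{ij}^n$ and $V_{ji}^n$ can simulate the protocol. One of them draws $Y_e^n$ and announces it, and each privately draws the variables of the edges on its own side. They obtain $K$ and $K_{j'}$, while their adversary sees $(\vF,Y_e^n,Z_{ij}^n)$. Repeating the simulation independently and applying Lemma~\ref{lem:two} to its outputs gives
\[
nc_e\ge H(K|\vF,Y_e^n,Z_{ij}^n)-H(K|K_{j'}).
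\]
By Fano's inequality, and since conditioning reduces entropy,
\begin{equation}\label{eq:edge}
H(K|T,Y_e^n)\le nc_e+\epsilon\ell+1 .
\end{equation}
Now $H(K|T,J^n)\le nH(Y_e|J)+H(K|T,Y_e^n)$. Together with \eqref{eq:sec} and \eqref{eq:edge}, this proves the first claim of the lemma. The same two inequalities give
\begin{equation}\label{eq:flow}
I(K;Y_e^n|T)\ge\ell-nc_e-\delta .
\end{equation}

\paragraph*{\textbf{From one sample to $n$ samples}}
Assume that $J$ is alignment-free. Let $\emptyset\ne S\subseteq\mc E_{\mc A}$, choose $e\in S$ as in \eqref{eq:af}, and put $S'=S\setminus e$. Write $O=J_S$ and $\tilde O=(J_{S'},Y_e)$, and let $U_t=(T,O^{t-1},\tilde O_{t+1}^n)$. Telescoping, and using the independence of the samples,
\begin{align*}
I(T;O^n)-I(T;\tilde O^n)
&=\sum_{t=1}^n\big[I(T;O_t|O^{t-1},\tilde O_{t+1}^n)-I(T;\tilde O_t|O^{t-1},\tilde O_{t+1}^n)\big]\\
&=\sum_{t=1}^n\big[I(U_t;O_t)-I(U_t;\tilde O_t)\big].
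\end{align*}
By \eqref{eq:markov} and memorylessness, $U_t$ is independent of the $t$th sample of $J$ given the $t$th sample of $Y_{\mc E}$. So each term is nonpositive by \eqref{eq:af}, and
\begin{equation}\label{eq:tensor}
I(T;J_S^n)\le I(T;J_{S'}^n,Y_e^n).
\end{equation}

\paragraph*{\textbf{Removing an edge}}
Let $a_S=I(K,T;Y_S^n|J_S^n)$, with $a_\emptyset=0$. By \eqref{eq:local} and \eqref{eq:markov}, both $(K,T)-Y_S^n-J_S^n$ and $(K,T)-Y_S^n-J_{S'}^n$ are Markov chains. Therefore
\begin{align*}
a_S&=I(K,T;Y_S^n)-I(T;J_S^n)-I(K;J_S^n|T)\\
&\overset{(a)}{\ge} I(K,T;Y_S^n)-I(T;J_{S'}^n,Y_e^n)-\delta\\
&= I(K,T;Y_{S'}^n|J_{S'}^n,Y_e^n)+I(K;J_{S'}^n,Y_e^n|T)-\delta\\
&\overset{(b)}{\ge} a_{S'}+\ell-nc_e-2\delta .
\end{align*}
Step (a) uses \eqref{eq:tensor}, and \eqref{eq:sec} with the fact that $J_S$ is a function of $J$. In step (b), $Y_e$ is independent of $(Y_{S'},J_{S'})$ by \eqref{eq:local}, so the first term equals $I(K,T,Y_e^n;Y_{S'}^n|J_{S'}^n)\ge a_{S'}$. The second term is bounded by \eqref{eq:flow}.

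Induction on $|S|$ now gives
\[
|S|(\ell-2\delta)-n\sum_{e\in S}c_e\le a_S\le nH(Y_S|J_S)=nH(Y_S|J),
\]
where the equality is the second chain in \eqref{eq:local}. Dividing by $|S|$ and minimizing over $S$ yields $\ell-2\delta\le nR^*$, which is the second claim. \hfill$\blacksquare$

\section{Proof of the Achievability, Lemma~\ref{lem:ach}}\label{app:ach}

\begin{lemma}\label{lem:link}
Let $\mc E'\subseteq\mc E$, and let $\rho_e>0$ satisfy $\sum_{e\in S}(\rho_e-c_e)<H(Y_S|J)$ for all nonempty $S\subseteq\mc E'$. Then the ends of each $e\in\mc E'$ can obtain a key $B_e$ of $\lfloor n\rho_e\rfloor$ bits, using a public discussion $Q$, with two properties. The two copies of each key agree with probability $1-o(1)$. The collection $(B_e)_{e\in\mc E'}$ is within statistical distance $o(1)$ of being uniform and independent of $(Q,Z^n)$.
\end{lemma}

\begin{IEEEproof}
Choose $\eta>0$ so that the inequalities still hold for the rates $\rho_e+2\eta$. On each edge, a two-party protocol on the triple gives a key of rate $c_e'=\min\{\rho_e,\max\{c_e-\eta,0\}\}$. On the edges with $c_e'<\rho_e$, put
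\[
r_e=\rho_e-c_e'+\eta\le\rho_e-c_e+2\eta .
\]
These rates satisfy the hypothesis of Lemma~\ref{lem:bin}, so the ends can append jointly secret hashes of $Y_e^n$ of rate $r_e$. For large $n$ each edge then has at least $\lfloor n\rho_e\rfloor$ bits, and we discard the excess. The triples and $(Y_{\mc E},J)$ are mutually independent, so the total statistical distance is at most the sum of the distances of these finitely many parts.
\end{IEEEproof}

Apply Lemma~\ref{lem:link} with $\mc E'=\mc E_{\mc A}$ and $\rho_e=R<R^*$ to carry out step 1 of Protocol~\ref{prot}. If all copies of the pairwise keys agree, every terminal of $\mc A$ recovers $B_{e_0}$ by adding up the broadcasts on its path to the root. This proves reliability.

Let $F'$ denote the broadcasts of step 2. When the copies agree, $(K,F')$ is the image of $(B_e)$ under a fixed bijection. Hence $(K,F')$ is within $o(1)$ of being uniform and independent of $(Q,Z^n)$. The same is then true of $F'$ alone, and the triangle inequality gives
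\[
\sd\big((K,F',Q,Z^n),(\bar K,F',Q,Z^n)\big)\to0 .
\]
This proves secrecy. \hfill$\blacksquare$

\section{Proofs for Section~\ref{sec:fam}}\label{app:fam}

Fix $S$ with $|S|\ge2$, an edge $e\in S$, and $U$ with $U-Y_{\mc E}-J$. Put $S'=S\setminus e$. In each case we prove \eqref{eq:af}. By locality, $U$ is independent of each of $J_S$ and $J_{S'}$ given $Y_S$.

\subsection{Correlated Noise}

We write $x,y,z,w$ for the values of $Y_{S'},Y_e,J_{S'},J_e$. Let $W'=P_{J_{S'}|Y_{S'}}$, and let $\nu$ be the law of $J_e$.

\begin{lemma}\label{lem:mix}
Suppose that $J$ is separated and
\begin{equation}\label{eq:mix}
P(z,w|x,y)=\sum_{\tilde z}W'(\tilde z|x)\,k(\tilde z,z)\,\Lambda_{\tilde zz}(w|y)+r(x,z)\,\nu(w),
\end{equation}
where $k,r\ge0$, $\sum_zk(\tilde z,z)\le1$, and each $\Lambda_{\tilde zz}$ is a channel that maps $P_{Y_e}$ to $\nu$. Then \eqref{eq:af} holds.
\end{lemma}

\begin{IEEEproof}
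Realize the channel \eqref{eq:mix} as follows. Given $x$, draw a label $\Theta$ equal to $(\tilde z,z)$ with probability $W'(\tilde z|x)k(\tilde z,z)$, and to $(*,z)$ with probability $r(x,z)$. Set $J_{S'}=z$. Draw $J_e$ from $\Lambda_{\tilde zz}(\cdot|y)$ in the first case and from $\nu$ in the second.

Since $Y_e$ is independent of $\Theta$, so is $J_e$. As $J_{S'}$ is a function of $\Theta$, this gives $I(U;J_e|J_{S'})\le I(U;J_e|\Theta)$. The labels $(*,z)$ contribute nothing to the right side. Given $\Theta=(\tilde z,z)$, we have $U-Y_e-J_e$, and $(U,Y_e)$ has the same law as it has given $J_{S'}=\tilde z$. Hence
\[
I(U;J_e|\Theta)\le\sum_{\tilde z,z}P_{J_{S'}}(\tilde z)\,k(\tilde z,z)\,I(U;Y_e|J_{S'}=\tilde z)\le I(U;Y_e|J_{S'}).
\]
Adding $I(U;J_{S'})$ to both sides gives \eqref{eq:af}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:weak}]
The product of the channels $W_{e'}$, $e'\in S'$, has positive entries and independent rows, and $W'$ is within $O(\tau)$ of it. So for small $\tau$, the entries of $W'$ are at least a constant $\mu>0$, and $W'$ has a right inverse $M$ with entries bounded by a constant. Put
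\[
\Delta(z,w|x,y)=P(z,w|x,y)-W'(z|x)W_e(w|y),\qquad
\xi(z,w|\tilde z,y)=\sum_xM(\tilde z,x)\Delta(z,w|x,y).
\]
Both are $O(\tau)$, and $\sum_{\tilde z}W'(\tilde z|x)\xi(z,w|\tilde z,y)=\Delta(z,w|x,y)$. Since $J$ is separated, $\sum_w\Delta=0$ and $\sum_yP_{Y_e}(y)\Delta=0$. The same two identities hold for $\xi$.

Let $\theta=\min_{w,y}W_e(w|y)/\nu(w)\in(0,1]$, and take $\tau$ so small that $|\xi(z,w|\tilde z,y)|\le\theta\mu\nu(w)$ everywhere. Define
\begin{align*}
k(\tilde z,z)&=(1-\theta)\mathbf 1\{z=\tilde z\}+\theta\mu,\qquad r(x,z)=\theta\big(W'(z|x)-\mu\big),\\
k(\tilde z,z)\Lambda_{\tilde zz}(w|y)&=\mathbf 1\{z=\tilde z\}\big(W_e(w|y)-\theta\nu(w)\big)+\theta\mu\nu(w)+\xi(z,w|\tilde z,y).
\end{align*}
All three are nonnegative. The rows of $W'$ sum to one, so $\sum_z\mu\le1$ and $\sum_zk(\tilde z,z)\le1$. The two identities for $\xi$ show that $\Lambda_{\tilde zz}$ is a channel that maps $P_{Y_e}$ to $\nu$. Substitution gives \eqref{eq:mix}. There are finitely many pairs $(S,e)$, so one $\tau$ serves for all of them.
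\end{IEEEproof}

\begin{IEEEproof}[Proof for Example~\ref{ex:bsc}]
Let $\omega=2(t-p^2)/(1-2p)$, so that $0<\omega\le2p^2$. For $z=\tilde z$, take $k=1-2p+\omega$ and let $\Lambda$ be the identity. For $z\ne\tilde z$, take $k=\omega$ and let $\Lambda$ flip its input. Take $r(x,z)=2p(1-p)-\omega$ for $z=x$, and $r(x,z)=2p^2-\omega$ otherwise. These are nonnegative, and $\sum_zk\le1-2p+4p^2\le1$. The right side of \eqref{eq:mix} gives the error patterns $00,01,10,11$ the probabilities $1-2p+t$, $p-t$, $p-t$ and $t$, as required.
\end{IEEEproof}

\subsection{Random Parities and Lists}

Both proofs rest on a standard integral representation of $x\ln x$.

\begin{lemma}\label{lem:laplace}
Let $O_1,O_2$ be jointly distributed with $U$. Suppose that for every value $u$ and every $t>0$,
\[
\EE\,e^{-t\Pr\{U=u|O_1\}}\le\EE\,e^{-t\Pr\{U=u|O_2\}} .
\]
Then $I(U;O_1)\le I(U;O_2)$.
\end{lemma}

\begin{IEEEproof}
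For $x\in[0,1]$,
\[
x\ln x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\,\frac{dt}{t^2},
\]
because both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. The two posteriors have the same mean $\Pr\{U=u\}$. So the expectation of $x\ln x$ is no larger for the first than for the second. Summing over $u$ gives $H(U|O_1)\ge H(U|O_2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:par}]
Write $Y=Y_S$. For a subspace $\mc L$ of its alphabet, let $\Phi(\mc L)=I(U;Y+\mc L)$. Since $\Gamma$ is independent of $(U,Y)$, the two sides of \eqref{eq:af} are $\EE\Phi(\pi_S\mc N)$ and $\EE\Phi(\Pi\pi_S\mc N)$, where $\Pi$ sets the coordinates of $e$ to zero. The law of $\pi_S\mc N$ is invariant under all invertible linear maps of the alphabet of $Y$.

We zero one coordinate at a time. Let $\mc H$ be a coordinate subspace and $b\in\mc H$ a unit vector. Let $\Pi_b$ zero the coordinate of $b$, and put $\mc H'=\Pi_b\mc H$. Let $\mc L$ be a random subspace of $\mc H$ with a $GL(\mc H)$-invariant law. Then $\Pi_b\mc L$ has a $GL(\mc H')$-invariant law, so it suffices to prove
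\begin{equation}\label{eq:step}
\EE\Phi(\mc L)\le\EE\Phi(\Pi_b\mc L).
\end{equation}

If $\mc L\subseteq\mc H'$, the two subspaces coincide. Otherwise, condition on $\mc L\not\subseteq\mc H'$ and on $\mc L_0=\mc L\cap\mc H'$. Then $\mc L=\mc L_0+\langle v+b\rangle$ and $\Pi_b\mc L=\mc L_0+\langle v\rangle$ for some $v\in\mc H'$. For each $v'\in\mc H'$, the linear map that fixes $\mc H'$ pointwise and sends $b$ to $b+v'$ preserves the conditional law. So we may take $v$ uniform on $\mc H'$.

Fix $u$ and $t$, and let $g(y)=\Pr\{U=u\,|\,Y\in y+\mc L_0\}$. The posteriors of $u$ given $(v,Y+\mc L)$ and given $(v,Y+\Pi_b\mc L)$ are
\[
\tfrac12\big(g(Y)+g(Y+v+b)\big)\qquad\text{and}\qquad\tfrac12\big(g(Y)+g(Y+v)\big).
\]
Let $\phi(y)$ be the average of $e^{-tg/2}$ over $y+\mc H'$. The two expectations in Lemma~\ref{lem:laplace} are $\EE[\phi(Y)\phi(Y+b)]$ and $\EE[\phi(Y)^2]$. Since $Y$ is uniform, the Cauchy--Schwarz inequality bounds the first by the second. This proves \eqref{eq:step}.
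\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:list}]
Equivalently, the list $Y^{(1)},\dots,Y^{(L)}$ is IID with law $P_{Y_{\mc E}}$, and $Y_{\mc E}=Y^{(\Theta)}$ for an independent uniform index $\Theta$. Let $J_e=(Y_e^{(1)},\dots,Y_e^{(L)})$. Each of $J_e$ and $Y_e$ is independent of $(\Theta,J_{\mc E\setminus e})$, and this pair determines $Y_{\mc E\setminus e}$. So $J$ is separated, and hence local.

Fix $u$ and $t$, and let $g(x,y)=\Pr\{U=u\,|\,Y_{S'}=x,Y_e=y\}$. The posteriors of $u$ given $J_S$ and given $(J_{S'},Y_e)$ are
\[
\frac1L\sum_{l=1}^Lg\big(Y_{S'}^{(l)},Y_e^{(l)}\big)\qquad\text{and}\qquad\frac1L\sum_{l=1}^Lg\big(Y_{S'}^{(l)},Y_e\big).
\]
Let $\phi(y)=\EE\,e^{-tg(Y_{S'},y)/L}$. The two expectations in Lemma~\ref{lem:laplace} are $(\EE\phi(Y_e))^L$ and $\EE[\phi(Y_e)^L]$. Jensen's inequality bounds the first by the second, and \eqref{eq:af} follows.
\end{IEEEproof}

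\end{document}
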